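\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Reduction principles for mosquito plasticity:\\ inheritance kernels and seasonal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study how the growth rate of an age-structured mosquito population under insecticidal control depends on the rate $\delta$ at which individuals change their biting time. First we consider steady controls, symmetric convolution kernels of inheritance, and life cycles made of an unexposed larval stage and equally spaced clutches with constant survival. We prove that the growth rate decreases with $\delta$ for all such cycles and all nonconstant controls if and only if the kernel is positive definite. Sufficiency comes from a general reduction principle for two commuting reversible mixing processes. Next we show that monotonicity fails, for suitable controls, with the kernel of Li, Ferreira and Ainseba and arbitrary vital rates, and with narrow Gaussian kernels and a suitable irregular life cycle. Finally, for exact inheritance and a periodic, age-independent effort $c(t)V(x)$, we prove monotonicity when $c$ lies between zero and twice its mean, or is a single on--off pulse. The factor two is optimal.
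\end{abstract}

\section{Introduction}
\noindent
Treated bed nets and indoor spraying reach malaria vectors only during some hours of the day, and mosquitoes can move their biting activity to other hours. It is natural to fear that a more plastic population is harder to eliminate. In this paper we give sharp conditions under which the opposite is true.

We start from the model of Li, Ferreira and Ainseba \cite{LFA1,LFA2}. Let $\T=\mathbb R/24\mathbb Z$, and let $p(a,t,x)$ be the density of individuals of age $a$ at time $t$ whose biting time is $x\in\T$. Then
\begin{equation}\label{model}
\left\{\begin{array}{ll}
\partial_tp+\partial_ap-\delta\Delta p+\mu(a)p=u(a,t,x)p, & 0<a<a_\dagger,\ t>0,\\[1mm]
p(0,t,\cdot)=\K\displaystyle\int_0^{a_\dagger}\beta(a)p(a,t,\cdot)\,da, & t>0.
\end{array}\right.
\end{equation}
The coefficient $\delta>0$ measures plasticity, $\mu$ and $\beta$ are mortality and fertility, and $-u$ is the insecticidal effort. The operator $\K$ describes how biting time is passed on to the offspring. In \cite{LFA1,LFA2} it is, for some $\eta>0$,
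\begin{equation}\label{Keta}
(\K_\eta f)(x)=\int_{(0,24)\cap(x-\eta,x+\eta)}(x-z)^2e^{-(x-z)^2}f(z)\,dz,\qquad 0<x<24 .
\end{equation}
The large time behaviour without control is described in \cite{LFA2}. In \cite{LFA1} an optimal harvesting control is shown to exist and necessary conditions are derived. In both papers $\delta$ is fixed, so the effect of plasticity on the success of a control is left open.

We recall what is known about questions of this kind. The \emph{reduction principle} says that more mixing lowers growth in a heterogeneous environment. It was proved for matrices by Karlin \cite[Theorem 5.2]{Ka} and for resolvent positive operators by Altenberg \cite{Al1}, and it underlies the evolution of slow dispersal \cite{Ha,DHMP}. It concerns one mixing process in a constant environment, and \eqref{model} leaves this framework in two ways.

First, there are two mixing processes, diffusion and inheritance, and $\delta$ governs only one of them. Reduction can then fail; this is Altenberg's principle of partial control \cite{Al2}. The closest positive result we know is \cite[Theorem 5.1]{Ka}. It treats commuting, symmetrizable, positive definite mixing steps, all of which take place \emph{between} episodes of selection. In \eqref{model}, diffusion and selection act simultaneously. Principal eigenvalues of age-structured operators with diffusion and local births, and their limits for small and large diffusion, are studied in \cite{DKR,KPZ}. A monotonicity of a different kind, for traces of products of matrix exponentials, is proved in \cite{CL}.

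Second, the effort may be seasonal. Hutson, Mischaikow and Pol\'a\v{c}ik \cite{HMP} showed that a periodic-parabolic principal eigenvalue need not be monotone in the diffusion rate; see also \cite{PZ,LL}. It is monotone in the frequency \cite{LLPZ}. We know of no earlier condition on the seasonal profile alone that gives monotonicity in $\delta$ for every spatial profile.

When we speak of \emph{vital rates}, we assume the following, where $\tau\in[0,a_\dagger)$ is the length of a larval stage that the control does not reach.
\begin{description}
\item[(H1)] $\mu\ge0$ is locally bounded on $[0,a_\dagger)$, $a_\dagger<\infty$, and $\int_0^{a_\dagger}\mu=\infty$.
\item[(H2)] $\beta\ge0$ is bounded, vanishes on $(0,\tau)$, and is not zero a.e.
\end{description}
A \emph{steady control} is $u=-\mathbf 1_{\{a>\tau\}}V(x)$ with $V\in L^\infty(\T)$. Put $H_\delta=-\delta\Delta+V$, and let
\[
m(db)=\beta(\tau+b)\exp\Big(-\int_0^{\tau+b}\mu\Big)\,db
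\]
be the net fertility at adult age $b$. Solutions of \eqref{model} proportional to $e^{\lambda t}$ correspond to fixed points of
\[
\B_{\lambda,\delta}=\K\Big(\int e^{-\lambda(\tau+b)}e^{-bH_\delta}\,m(db)\Big)e^{\tau\delta\Delta}
\qquad\text{on }L^2(\T).
\]
As usual (compare \cite{LFA2}), the \emph{growth rate} is
\[
s(\delta)=\inf\{\lambda\in\mathbb R:\ r(\B_{\lambda,\delta})<1\},
\]
where $r$ is the spectral radius, and $r=\infty$ if the integral diverges.

This definition also makes sense when $m$ is a measure. Female mosquitoes lay one batch of eggs at the end of each gonotrophic cycle. We call a life cycle \emph{regular} if $\tau\ge0$ is arbitrary and
\begin{equation}\label{regular}
m=\gamma\sum_{n\ge1}q^{n-1}\,\mathrm{Dirac}_{n\ell},\qquad \gamma>0,\quad \ell>0,\quad 0\le q<1 .
\end{equation}
Here $\ell$ is the length of a cycle and $q$ is the natural survival over one cycle. Such cycles are an idealization and do not satisfy (H1)--(H2).

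Our first result is independent of the model. Its setting is as follows.
\begin{description}
\item[(A)] $(\Omega,\nu)$ is a probability space, $V\in L^\infty(\nu)$ is real, and $L\ge0$ is self-adjoint on $L^2(\nu)$. The operators $P_t=e^{-tL}$ preserve positivity and $P_t1=1$.
\end{description}

\begin{theorem}\label{th1}
Assume {\rm(A)}. Let $M\ne0$ be a bounded self-adjoint operator that is nonnegative definite, preserves positivity and commutes with all $P_t$. Then for every $\ell>0$ the function
\[
\delta\longmapsto r\big(Me^{-\ell(\delta L+V)}\big)
\]
is nonincreasing on $(0,\infty)$. It is strictly decreasing if in addition $P_t$ is compact for $t>0$, $\ker L$ consists of the constants, and $V$ is not constant.
\end{theorem}

For $M=I$ this is the classical principle in the reversible case, which follows from the Rayleigh quotient. That argument is not available for general $M$, because the exponential is not operator monotone. Our proof uses positivity in an essential way.

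For a symmetric probability measure $k$ on $\T$, put $\hat k(n)=\int\cos(\pi nz/12)\,k(dz)$.

\begin{theorem}\label{th2}
Let $\K f=k*f$, where $k$ is a symmetric probability measure on $\T$. The following are equivalent:
\begin{enumerate}
\item[\rm(i)] $k$ is positive definite, that is, $\hat k(n)\ge0$ for all $n$;
\item[\rm(ii)] for every regular life cycle and every steady control with $V$ nonconstant, $s$ is strictly decreasing on $(0,\infty)$.
\end{enumerate}
If {\rm(i)} fails, there are a regular life cycle, a smooth $V\ge0$ and $\delta_1<\delta_2$ such that $s(\delta_1)<0<s(\delta_2)$.
\end{theorem}

Thus, for regular cycles and Gaussian, Laplace or triangular kernels, a steady control that eliminates a population also eliminates every more plastic one. For a uniform kernel on a proper arc, plasticity can rescue the population. The next result treats the kernel \eqref{Keta}. It also shows that (ii) does not extend to all vital rates.

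\begin{theorem}\label{th3}
Let $\tau=0$ and consider steady controls.
\begin{enumerate}
\item[\rm(i)] Let $\K=\K_\eta$. For every $\eta>0$ and all vital rates, there are a bounded $V\ge0$, nondecreasing in $|x-12|$, and $\delta_1<\delta_2$ such that $s(\delta_1)<s(\delta_2)$.
\item[\rm(ii)] Let $\K=e^{\sigma\Delta}$ with $\sigma>0$ small enough. There are vital rates, a bounded $V\ge0$ and $\delta_1<\delta_2$ such that $s(\delta_1)<0<s(\delta_2)$.
\end{enumerate}
\end{theorem}

We turn to seasonal controls. Let $\K=I$, $\tau=0$ and $u=-c(t)V(x)$, where $c$ is bounded and $1$-periodic with mean $\bar c>0$. The evolution operator of \eqref{model} is then the tensor product of the Lotka--McKendrick semigroup and the evolution operator of $\partial_t-\delta\Delta+cV$. For all vital rates the growth rate is therefore $\lambda_0-\Lambda(\delta)$. Here $\lambda_0$ is the real root of $\int e^{-\lambda a}m(da)=1$, and $\Lambda(\delta)$ is the principal eigenvalue of
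\begin{equation}\label{per}
\partial_t\varphi-\delta\Delta\varphi+c(t)V(x)\varphi=\Lambda\varphi,\qquad \varphi(t+1,\cdot)=\varphi(t,\cdot)>0 .
\end{equation}

\begin{theorem}\label{th4}
Consider \eqref{per} on $\T$, or on a smooth bounded connected domain of $\mathbb R^n$ with Neumann conditions. Let $V$ be bounded and nonconstant. Then $\Lambda$ is strictly increasing on $(0,\infty)$ in each of the following cases:
\begin{enumerate}
\item[\rm(i)] $0\le c\le 2\bar c$ a.e.;
\item[\rm(ii)] $c$ is a positive constant on one interval of the period and zero on the rest.
\end{enumerate}
The factor $2$ is optimal: for every $R>2$ there are $c$ with $0\le c\le R\bar c$, a bounded $V\ge0$ on $\T$ and $\delta_1<\delta_2$ such that $\Lambda(\delta_1)>\Lambda(\delta_2)$.
\end{theorem}

Case (i) includes every sinusoidal season $c=1+\varepsilon\cos2\pi t$ with $|\varepsilon|\le1$.

Section 2 collects auxiliary lemmas. In Section 3 we prove Theorem \ref{th1}. Steady controls are studied in Section 4 and seasonal controls in Section 5. Three known facts on Schr\"odinger semigroups are stated in the Appendix.

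\section{Preliminaries}
\noindent
We call a function \emph{admissible} if it lies between two positive constants. We often use the identity $r(AB)=r(BA)$. In particular, $r(AG)=\|G^{1/2}AG^{1/2}\|$ when $A$ and $G$ are bounded and self-adjoint and $G$ is nonnegative definite.

\begin{lemma}\label{lemr}
{\rm(i)} On a finite measure space, let $T:L^2\to L^\infty$ be bounded and preserve positivity. If $T\varphi=\varrho\varphi$ with $\varphi$ admissible, then the spectral radius of $T$ on $L^2$ is $\varrho$.

{\rm(ii)} Let $A_j\to A$ in norm and $G_j\to G$ strongly, where all operators are bounded and self-adjoint, $A$ is compact and the $G_j$ are nonnegative definite. Then $r(A_jG_j)\to r(AG)$.
\end{lemma}

\begin{proof}
(i) From $|Tf|\le C\|f\|_2\,\varphi$ we get $\|T^{n+1}\|\le C'\varrho^n$.

(ii) We have $G_j^{1/2}\to G^{1/2}$ strongly. Since $A$ is compact, $G_j^{1/2}A_jG_j^{1/2}\to G^{1/2}AG^{1/2}$ in norm.
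\end{proof}

In the rest of this section and in Section 3 we assume (A) and write $H=H_\delta=\delta L+V$. By Trotter's formula,
\[
e^{-t\|V\|_\infty}P_{\delta t}f\le e^{-tH}f\le e^{t\|V\|_\infty}P_{\delta t}f\qquad\text{for }f\ge0 .
\]
Hence $e^{-tH}$ preserves admissibility. We also use H\"older's inequality for positive operators:
\begin{equation}\label{holder}
P_t(f^{1-\theta}g^\theta)\le(P_tf)^{1-\theta}(P_tg)^\theta,\qquad f,g\ge0,\quad 0<\theta<1 .
\end{equation}
The next lemma is a form of Kingman's log-convexity \cite{Ki}. The one after it is a form of the Donsker--Varadhan inequality \cite{DV}.

\begin{lemma}\label{lemK}
Let $\varphi$ be admissible, $b>0$, $w=e^{-bH}\varphi$ and $y=P_{\delta b}\varphi$. Then
\[
\int_0^be^{-(b-t)H}Ve^{-tH}\varphi\,dt\le w\log\frac yw\qquad\text{a.e.}
\]
\end{lemma}

\begin{proof}
Let $w_\theta=e^{-b(H-\theta V)}\varphi$, so that $w_0=w$ and $w_1=y$. Applying \eqref{holder} to each factor of the Trotter product gives $w_\theta\le w^{1-\theta}y^\theta$. Subtract $w$, divide by $\theta$ and let $\theta\downarrow0$. The left side converges in $L^2$ to the stated integral, by Duhamel's formula. The right side converges uniformly to $w\log(y/w)$.
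\end{proof}

\begin{lemma}\label{lemDV}
Let $w\in D(L)$ and $y$ be admissible, and let $b>0$. Then
\[
-b\ip w{Hw}\le\int w^2\log\frac{e^{-bH}y}{y}\,d\nu .
\]
If $y$ is constant and $Lw\ne0$, the inequality is strict.
\end{lemma}

\begin{proof}
Let $z\in D(L)$ be admissible. By \eqref{holder},
\[
wP_tw\le w\big(P_tz\cdot P_t(w^2/z)\big)^{1/2}\le\tfrac12\big[(w^2/z)P_tz+zP_t(w^2/z)\big].
\]
Integrating and using symmetry, we get $\ip{w^2/z}{(I-P_t)z}\le\ip w{(I-P_t)w}$. Dividing by $t$ and letting $t\downarrow0$ yields
\begin{equation}\label{picone}
\ip{w^2/z}{Lz}\le\ip w{Lw}.
\end{equation}
Now take $z(t)=e^{-tH}y$. It is uniformly admissible and continuous in $L^2$ on $[0,b]$. For $t>0$ it is $C^1$ in $L^2$ and takes values in $D(L)$. Hence
\[
\frac d{dt}\int w^2\log z\,d\nu=-\delta\ip{w^2/z}{Lz}-\ip w{Vw}\ge-\ip w{Hw},
\]
and we integrate over $(0,b)$.

If $y=1$, then $\delta Lz(t)=e^{-tH}V-Vz(t)\to0$ in $L^2$ as $t\downarrow0$. So \eqref{picone} is strict for small $t$ when $\ip w{Lw}>0$.
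\end{proof}

\section{Reduction with two mixing processes}
\noindent
The family $G(t,\theta)=e^{-t(L+\theta V)}$ is real analytic in operator norm for $t>0$ and $\theta\in\mathbb R$ (see \cite[Chapter IX]{Kato}). Since $e^{-\ell H_\delta}=G(\ell\delta,1/\delta)$, the chain rule and Duhamel's formula give
\begin{equation}\label{deriv}
\delta\,\partial_\delta e^{-\ell H}=-\ell He^{-\ell H}+\int_0^\ell e^{-(\ell-t)H}Ve^{-tH}\,dt .
\end{equation}
The quadratic form of this operator has no sign in general, even on positive functions. The main step is to bound it by the effect of an additional period of free mixing, of length $\ell/2$, placed before selection starts.

\begin{lemma}\label{key}
For every $\varphi\ge0$ in $L^2(\nu)$,
\begin{equation}\label{keyineq}
\delta\,\ip\varphi{(\partial_\delta e^{-\ell H})\varphi}\le-2\,\ip{(I-P_{\delta\ell/2})\varphi}{e^{-\ell H}\varphi}.
\end{equation}
The inequality is strict if $\varphi$ is a positive constant, $\ker L$ consists of the constants and $V$ is not constant.
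\end{lemma}

\begin{proof}
By density we may assume that $\varphi$ is admissible. Put $b=\ell/2$, $w=e^{-bH}\varphi$ and $y=P_{\delta b}\varphi$. The function $t\mapsto\ip{e^{-(\ell-t)H}\varphi}{Ve^{-tH}\varphi}$ is symmetric about $t=b$. Therefore \eqref{deriv} and Lemmas \ref{lemK} and \ref{lemDV} give
\begin{align*}
\frac\delta2\ip\varphi{(\partial_\delta e^{-\ell H})\varphi}
&=-b\ip w{Hw}+\Big\langle w,\int_0^be^{-(b-t)H}Ve^{-tH}\varphi\,dt\Big\rangle\\
&\le\int w^2\log\frac{e^{-bH}y}{y}\,d\nu+\int w^2\log\frac yw\,d\nu\\
&=\int w^2\log\frac{e^{-bH}y}{w}\,d\nu .
\end{align*}
Since $\log\xi\le\xi-1$, the last integral is at most
\[
\ip w{e^{-bH}y-w}=\ip{e^{-\ell H}\varphi}{y-\varphi}.
\]
This proves \eqref{keyineq}.

If $\varphi=1$, then $y=1$, and Lemma \ref{lemDV} is strict unless $w$ is constant. In that case $1$ is an eigenvector of $e^{-bH}$, hence of $H$, and so $V=H1$ is constant.
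\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Write $E_\delta=e^{-\ell H_\delta/2}$ and
\[
\varrho(\delta)=r(ME_\delta^2)=\|E_\delta ME_\delta\|=\|M^{1/2}E_\delta^2M^{1/2}\|>0 .
\]
Fix $\delta$, and put $E=E_\delta$, $\varrho=\varrho(\delta)$ and $P=P_{\delta\ell/2}$. The operator $S=EME$ is nonnegative definite and preserves positivity. So there are unit vectors $g_n\ge0$ with $\ip{g_n}{Sg_n}\to\varrho$, and then $Sg_n-\varrho g_n\to0$.

Let $\chi_n=Eg_n$ and $\varphi_n=M\chi_n\ge0$. Since $E\varphi_n=Sg_n$, we have
\[
\ip{\chi_n}{M\chi_n}\to\varrho,\qquad \ip{\varphi_n}{E^2\varphi_n}\to\varrho^2,\qquad E^2\varphi_n-\varrho\chi_n\to0 .
\]
Lemma \ref{key} now gives
\begin{equation}\label{sign}
\delta\ip{\varphi_n}{(\partial_\delta E_\delta^2)\varphi_n}\le-2\varrho\,\ip{(I-P)M\chi_n}{\chi_n}+o(1)\le o(1).
\end{equation}
The last step holds because $I-P$ and $M$ are commuting nonnegative definite operators.

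We test $M^{1/2}E_{\delta-\varepsilon}^2M^{1/2}$ on $M^{1/2}\chi_n$ and use Taylor's formula:
\begin{align*}
\varrho(\delta-\varepsilon)\ip{\chi_n}{M\chi_n}&\ge\ip{\varphi_n}{E_{\delta-\varepsilon}^2\varphi_n}\\
&\ge\ip{\varphi_n}{E^2\varphi_n}-\varepsilon\ip{\varphi_n}{(\partial_\delta E_\delta^2)\varphi_n}-C\varepsilon^2\|\varphi_n\|^2 .
\end{align*}
Here $C$ is uniform as long as $\delta-\varepsilon$ and $\delta$ stay in a compact subset of $(0,\infty)$. Moreover $\|\varphi_n\|^2\le\|M\|\ip{\chi_n}{M\chi_n}$. Letting $n\to\infty$, we obtain
\[
\varrho(\delta-\varepsilon)\ge\varrho(\delta)-C\|M\|\varepsilon^2 .
\]
Summing over a partition of $[\delta_1,\delta_2]$ whose mesh tends to zero gives $\varrho(\delta_1)\ge\varrho(\delta_2)$.

Under the additional assumptions $S$ is compact. We may then take for $g_n$ a fixed nonnegative eigenvector, and the terms $o(1)$ disappear. The left side of \eqref{sign} is negative unless $(I-P)M\chi=0$. In that case $\varphi=M\chi$ is a positive constant, and the left side is negative by the last assertion of Lemma \ref{key}. Hence $\varrho(\delta-\varepsilon)>\varrho(\delta)$ for every $\delta$ and all sufficiently small $\varepsilon>0$. So the monotone function $\varrho$ is strictly decreasing.
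\end{proof}

\section{Steady controls}
\noindent
We return to $L=-\Delta$ on $\T$. In the counterexamples below, $\B_{\lambda,\delta}$ is compact and norm continuous in $\lambda$. Its spectral radius is then continuous and nonincreasing in $\lambda$, and so
\begin{equation}\label{crit}
r(\B_{\lambda,\delta_1})<1<r(\B_{\lambda,\delta_2})\quad\Longrightarrow\quad s(\delta_1)<\lambda<s(\delta_2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th2}]
Assume (i), and let $m$ be given by \eqref{regular}. Put
\[
Q=e^{-\ell(\lambda+H_\delta)},\qquad J_\delta=\gamma e^{-\lambda\tau}e^{\tau\delta\Delta}\K,\qquad
\varrho(\lambda,\delta)=\|Q^{1/2}(qI+J_\delta)Q^{1/2}\|.
\]
The operator $J_\delta$ is nonnegative definite, preserves positivity and commutes with the heat semigroup. We claim that $r(\B_{\lambda,\delta})<1$ if and only if $\varrho(\lambda,\delta)<1$.

If $q\|Q\|\ge1$, both inequalities fail. If $q\|Q\|<1$, summing the geometric series gives
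\[
r(\B_{\lambda,\delta})=\big\|(I-qQ)^{-1/2}Q^{1/2}J_\delta Q^{1/2}(I-qQ)^{-1/2}\big\|.
\]
This is less than $1$ exactly when $I-qQ-Q^{1/2}J_\delta Q^{1/2}\ge\varepsilon I$ for some $\varepsilon>0$, which proves the claim.

The function $\lambda\mapsto e^{\lambda\ell}\varrho(\lambda,\delta)$ is positive, continuous and nonincreasing. Thus $s(\delta)$ is the unique root of $\varrho(\lambda,\delta)=1$. Let $\delta_1<\delta_2$. Comparing Fourier multipliers shows that $J_{\delta_2}\le J_{\delta_1}$ as quadratic forms. By Theorem \ref{th1} with $M=qI+J_{\delta_1}$,
\[
\varrho(\lambda,\delta_2)\le r\big(Me^{-\ell(\lambda+H_{\delta_2})}\big)<r\big(Me^{-\ell(\lambda+H_{\delta_1})}\big)=\varrho(\lambda,\delta_1).
\]
Hence $s(\delta_2)<s(\delta_1)$.

Now suppose that $\hat k(n)<0$ for some $n$. Put $\xi=\pi n/12$ and $\kappa=\hat k(n)e^{-\xi^2}\in(-1,0)$, and define
\[
\psi=1+\tfrac12\cos\xi x,\qquad \varphi=\K e^\Delta\psi=1+\tfrac\kappa2\cos\xi x,\qquad F=\psi/\varphi .
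\]
Then $\K e^\Delta F\varphi=\varphi$, so $r(\K e^\Delta F)=1$ by Lemma \ref{lemr}(i). As $\delta\to\infty$, the operator $\K e^{\delta\Delta}$ converges in norm to the projection on constants. Therefore
\[
r(\K e^{\delta\Delta}F)\longrightarrow\frac1{24}\int_\T F\,dx
=1-\frac{\kappa(1-\kappa)}{96}\int_\T\frac{\cos^2\xi x}{\varphi}\,dx>1 .
\]
Let $\delta_1=1$, and fix $\delta_2>1$ with $r(\K e^{\delta_2\Delta}F)>1$. Write $F=F_0e^{-W}$ with $F_0=\max F$, so that $W\ge0$ is smooth. For $\gamma$ slightly smaller than $F_0$,
\[
\gamma\, r(\K e^{\delta_1\Delta}e^{-W})<1<\gamma\, r(\K e^{\delta_2\Delta}e^{-W}).
\]
Take $\tau=1$, $q=0$ and $V=W/\ell$. As $\ell\to0$, the operator $e^{-\ell H_\delta}=e^{\ell\delta\Delta-W}$ converges strongly to $e^{-W}$, by (F1) of the Appendix. Lemma \ref{lemr}(ii) and \eqref{crit} with $\lambda=0$ give $s(\delta_1)<0<s(\delta_2)$ for small $\ell$.
\end{proof}

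For Theorem \ref{th3} we use the harmonic oscillator $-d\,\partial_y^2+y^2$. We denote its semigroup at time $a$ by $G_d(a)$ on $\mathbb R$, and by $G_d^R(a)$ on $(-R,R)$ with Dirichlet conditions. The kernel of $G_d(a)$ is recalled in (F3).

\begin{proof}[Proof of Theorem \ref{th3}(i)]
Let $a_*>0$ be the largest point of the support of $m$.

\emph{Step 1: a limit problem.} Let $K_0$ be the operator with kernel $(y-y')^2$ on $(-R,R)$, and put $g_{ij}=\ip{y^{2i}}{G_d^R(a_*)y^{2j}}$ for $i,j\in\{0,1\}$. For even $f$ we have $K_0f=y^2\ip1f+\ip{y^2}f$. Thus $\sqrt{g_{11}}+\sqrt{g_{00}}\,y^2$ is an admissible eigenfunction of $K_0G_d^R(a_*)$, and Lemma \ref{lemr}(i) gives
\[
r\big(K_0G_d^R(a_*)\big)=g_{01}+\sqrt{g_{00}g_{11}} .
\]
Let $\theta=2a_*\sqrt d$. By (F3) and monotone convergence, as $R\to\infty$ this quantity tends to
\[
\frac{\sqrt\pi}{2a_*^{3/2}}\Big(\frac\theta{\sinh\theta}\Big)^{1/2}\theta\coth\theta\,\Big(1+\sqrt{1+\frac2{\cosh^2\theta}}\Big).
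\]
For small $\theta$, the limit is a positive constant times
\[
1+\frac{2\sqrt3-3}{12}\,\theta^2+O(\theta^4).
\]
Since $2\sqrt3>3$, we can fix $d_1<d_2$, $R$ and $C_0>0$ such that
\begin{equation}\label{lim1}
C_0\,r\big(K_0G_{d_1}^R(a_*)\big)<1<C_0\,r\big(K_0G_{d_2}^R(a_*)\big).
\end{equation}

\emph{Step 2: a narrow gap in the coverage.} For small $h>0$, set
\[
x=12+hy,\qquad I=(12-hR,12+hR),\qquad \delta_i=h^2d_i .
\]
In the variable $y$, the compression of $\K_\eta$ to $L^2(I)$ is $h^3K_h$, where $K_h$ has kernel $(y-y')^2e^{-h^2(y-y')^2}$. Clearly $K_h\to K_0$ in norm.

Define $\lambda_h$ by $h^3\int e^{-\lambda_ha}m(da)=C_0$. Then $\lambda_h\to-\infty$ as $h\to0$, so the measures $h^3e^{-\lambda_ha}m(da)$ converge weakly to $C_0\,\mathrm{Dirac}_{a_*}$. By Lemma \ref{lemr}(ii) and \eqref{lim1}, we can fix $h$ so that
\[
\varrho_i=r\Big(h^3K_h\int e^{-\lambda_ha}G_{d_i}^R(a)\,m(da)\Big)
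\quad\text{satisfy}\quad\varrho_1<1<\varrho_2 .
\]

\emph{Step 3: a bounded control.} Let $V=(x-12)^2/h^2$ on $I$ and $V=N\ge R^2$ elsewhere. By (F2), dominated convergence and Lemma \ref{lemr}(ii), we have $r(\B_{\lambda_h,\delta_i})\to\varrho_i$ as $N\to\infty$. For large $N$ we conclude by \eqref{crit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}(ii)]
The idea is to place a small refuge where the density of newborns is steep, and to add a rare class of long-lived females.

\emph{Step 1: a limit problem.} By (F3), with $\theta=2\sqrt d$,
\[
\iint e^{-2y}G_d(1)(y,y')e^{-2y'}\,dy\,dy'
=\sqrt\pi\Big(\frac\theta{\sinh\theta}\Big)^{1/2}e^{2\theta\coth(\theta/2)} .
\]
The right side equals $\sqrt\pi\,e^4\big(1+\theta^2/4+O(\theta^4)\big)$. So we can fix $d_1<d_2$ and $R$ such that
\begin{equation}\label{lim2}
\ip{e^{-2y}}{G_{d_1}^R(1)e^{-2y}}<\ip{e^{-2y}}{G_{d_2}^R(1)e^{-2y}} .
\end{equation}

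\emph{Step 2: the refuge.} Let
\[
\psi_0(x)=(4\pi\sigma)^{-1/2}\sum_{j\in\mathbb Z}e^{-(x+24j)^2/4\sigma}
\]
be the convolution kernel of $\K$, and let $\varphi_0=\K\psi_0$. Termwise comparison gives $\psi_0\le\sqrt2\,\varphi_0$. Put $x=1+8\sigma y$, and let $I$ be the interval $|y|<R$. As $\sigma\to0$, we have $\varphi_0(x)/\varphi_0(1)\to e^{-2y}$ uniformly on $I$.

The compression of $\K$ to $I$ has norm at most $|I|\,\|\psi_0\|_\infty=O(\sqrt\sigma)$ on $L^\infty(I)$. Hence a Neumann series gives a bounded solution $\chi\ge0$ of
\[
\chi=\mathbf 1_I(2\varphi_0-\psi_0+2\K\chi),
\]
and $\K\chi=O(\sqrt\sigma)\,\varphi_0(1)$ on $I$. Set $\psi=\psi_0+\chi$, $\varphi=\K\psi$ and $F=\psi/\varphi$. Then $F$ is admissible, $F=2$ on $I$, and $F\le\sqrt2$ off $I$. Moreover $\varphi/\varphi_0(1)\to e^{-2y}$ uniformly on $I$.

Let $G_i$ be the operator $G_{d_i}^R(1)$, transported to $L^2(I)$ and extended by zero. By \eqref{lim2}, for every small $\sigma$,
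\[
\ip\varphi{G_1\varphi}<\ip\varphi{G_2\varphi}.
\]
Fix such a $\sigma$. The compact self-adjoint operator $\K^{1/2}F\K^{1/2}$ has a strictly positive kernel, and it fixes the positive function $\K^{1/2}\psi$. So $1$ is its largest eigenvalue and is simple. First-order perturbation theory gives
\[
r\big(\K(F+\varepsilon G_i)\big)=1+\varepsilon\,\frac{\ip\varphi{G_i\varphi}}{\ip\varphi\psi}+O(\varepsilon^2).
\]
We can therefore fix $\varepsilon,\gamma>0$ such that
\begin{equation}\label{lim3}
\gamma\,r\big(\K(F+\varepsilon G_1)\big)<1<\gamma\,r\big(\K(F+\varepsilon G_2)\big).
\end{equation}

\emph{Step 3: the vital rates.} Define $V_0$ by $2\int_0^1e^{-aV_0}da=F$. This function is bounded, vanishes on $I$, and has a positive lower bound off $I$. Let $W=y^2$ on $I$ and $W=0$ elsewhere. For $A>1$ put
\[
m(da)=\gamma\big(2\cdot\mathbf 1_{(0,1)}+\varepsilon\mathbf 1_{(A,A+1)}\big)\,da,\qquad
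V=V_0+\frac WA,\qquad \delta_i=\frac{64\sigma^2d_i}A .
\]
This $m$ comes from vital rates: take $a_\dagger=A+2$, any $\mu$ satisfying (H1), and the corresponding bounded $\beta$.

Let $A\to\infty$. For $a\in(0,1)$, (F1) gives $e^{-aH_{\delta_i}}\to e^{-aV_0}$ strongly. For $a\in(A,A+1)$ we write
\[
aH_{\delta_i}=\frac aA\big(-64\sigma^2d_i\Delta+AV_0+W\big),
\]
and (F2) gives $e^{-aH_{\delta_i}}\to G_i$ strongly, uniformly in $a-A$. Thus $\int e^{-aH_{\delta_i}}m(da)\to\gamma(F+\varepsilon G_i)$ strongly. Lemma \ref{lemr}(ii), \eqref{lim3} and \eqref{crit} finish the proof.
\end{proof}

\begin{remark}
In the proof of part (i) both growth rates are negative, so plasticity only slows the decline there. Part (ii) uses two fertile periods that are far apart. We do not know whether a positive definite kernel gives monotonicity for all vital rates whose fertile period is short compared with the age at which it starts.
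\end{remark}

\section{Seasonal controls}
\noindent
Recall that $e^{-\Lambda(\delta)}$ is the spectral radius of the period map of $\partial_t-\delta\Delta+cV$. The eigenfunction $\varphi$ of \eqref{per} and its adjoint $\psi$ are positive, periodic, and of class $W^{2,1}_p$ for all finite $p$. They depend continuously on $\delta$ after normalization (see \cite{He} for the general theory). The adjoint equation is
\[
-\partial_t\psi-\delta\Delta\psi+cV\psi=\Lambda\psi .
\]
Pairing the equation for $\varphi$ at one value of $\delta$ with $\psi$ at another, and passing to the limit, gives
\begin{equation}\label{Lprime}
\Lambda'(\delta)=\iint\nabla\varphi\cdot\nabla\psi\qquad\text{when }\int\varphi\psi\,dx=1 .
\end{equation}
The integral $\int\varphi\psi\,dx$ does not depend on $t$. Double integrals are over space and one period.

Identity \eqref{action} below is of the type found in the variational formulas of \cite{Ho,Na}, and \eqref{static} contains the time-averaging inequality of \cite{HSV}. The new step is to apply \eqref{static} to every time slice of $\sqrt{\varphi\psi}$, with the weight $c(t)/\bar c$.

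\begin{proof}[Proof of Theorem \ref{th4}]
\emph{Case (i).} Let $\rho=\varphi\psi$ and $\zeta=\log(\varphi/\psi)$, and put
\[
X(t)=\delta\int|\nabla\sqrt\rho|^2dx,\qquad Y(t)=\frac\delta4\int\rho|\nabla\zeta|^2dx .
\]
Expanding the squares gives $X-Y=\delta\int\nabla\varphi\cdot\nabla\psi\,dx$. By \eqref{Lprime},
\begin{equation}\label{XY}
\delta\Lambda'(\delta)=\int_0^1(X-Y)\,dt .
\end{equation}
The two eigenvalue equations imply $\partial_t\rho=\delta\,\mathrm{div}(\rho\nabla\zeta)$. By periodicity,
\[
\iint\psi\,\partial_t\varphi=\frac12\iint\rho\,\partial_t\zeta=-\frac12\iint\zeta\,\partial_t\rho=2\int_0^1Y\,dt .
\]
Multiplying \eqref{per} by $\psi$ and integrating, we obtain
\begin{equation}\label{action}
\Lambda=\int_0^1(X+Y)\,dt+\iint cV\rho .
\end{equation}

Next let $f\in H^1$ be independent of time, with $\int f^2=1$. Multiplying \eqref{per} by $f^2/\varphi$ and integrating gives
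\begin{equation}\label{static}
\Lambda=\delta\int|\nabla f|^2+\bar c\int Vf^2-\delta\iint|\nabla f-f\nabla\log\varphi|^2 .
\end{equation}
Take $f=\sqrt{\rho(t,\cdot)}$ and drop the last term. Then multiply by $c(t)/\bar c\ge0$ and integrate in $t$. We get
\begin{equation}\label{weighted}
\Lambda\le\int_0^1\frac c{\bar c}\,X\,dt+\iint cV\rho .
\end{equation}
The potential terms in \eqref{action} and \eqref{weighted} coincide. Hence $\int_0^1Y\le\int_0^1(c/\bar c-1)X$, and \eqref{XY} yields
\[
\delta\Lambda'(\delta)\ge\int_0^1\Big(2-\frac{c(t)}{\bar c}\Big)X(t)\,dt\ge0 .
\]

Suppose that $\Lambda'(\delta)=0$. Then \eqref{weighted} is an equality, so the last term of \eqref{static} vanishes for some positive $f$. This means that $\varphi=g(t)f(x)$. Dividing \eqref{per} by $\varphi$ and subtracting the time average gives $(c(t)-\bar c)V(x)=-g'(t)/g(t)$. Since $V$ is not constant, $c$ must be constant. But then $\varphi$ and $\psi$ are multiples of $f$, and \eqref{Lprime} forces $f$, hence $V$, to be constant. This contradiction shows that $\Lambda'>0$.

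\emph{Case (ii).} Let $c=c_0$ on an interval of length $\ell\le1$. Then
\[
e^{-\Lambda(\delta)}=r\big(e^{(1-\ell)\delta\Delta}\,e^{-\ell(-\delta\Delta+c_0V)}\big).
\]
The first factor is nonincreasing in $\delta$ as a quadratic form. As in the proof of Theorem \ref{th2}, we conclude by Theorem \ref{th1} with $M=e^{(1-\ell)\delta_1\Delta}$.

\emph{Optimality.} We build two refuges between which the population can move only while the control is off. Let $R>2$. Choose $t_0\in(0,1/6)$ so small that $v=1-2t_0>2/R$, and put
\[
T_1=\frac1{2R}<\frac v4,\qquad T_2=v-T_1>\frac12 .
\]
On four consecutive intervals of lengths $T_1,t_0,T_2,t_0$, let $c$ take the values $R,\ 0,\ 1/(2T_2),\ 0$. Then $\bar c=1$ and $0\le c\le R$.

Choose $\kappa$ with $T_1<\kappa<v/2-T_1$, and let $x_0=\sqrt{2t_0\kappa}<1$. For small $h>0$, let $I_1$ and $I_2$ be the intervals centred at $0$ and $x_0$, of lengths $\pi h$ and $\pi\sqrt h$. Put $\delta=hd$ and
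\[
V=0\ \text{ on }I_1,\qquad V=v/h\ \text{ on }I_2,\qquad V=N\ \text{ elsewhere}.
\]
Let $A^{(N)}$ and $B^{(N)}$ be the solution operators over the first and third time intervals, and let $P=e^{t_0\delta\Delta}$. Then
\[
e^{-\Lambda}=r\big(PB^{(N)}PA^{(N)}\big)=\big\|(B^{(N)})^{1/2}P(A^{(N)})^{1/2}\big\|^2 .
\]
By (F2) and the compactness of $P$, as $N\to\infty$ this converges to
\[
e^{-\Lambda_h(d)}:=\|B^{1/2}PA^{1/2}\|^2 .
\]
Here $A=A_1\oplus A_2$ and $B=B_1\oplus B_2$ are the corresponding Dirichlet semigroups on $I_1\cup I_2$, extended by zero. Their norms are attained on the Dirichlet ground states, and
\begin{align*}
\|A_1\|&=e^{-T_1d/h},&\|A_2\|&=e^{-T_1d-v/(2h)},\\
\|B_1\|&=e^{-T_2d/h},&\|B_2\|&=e^{-T_2d-v/(2h)}.
\end{align*}
On $I_1\times I_2$ the kernel of $P$ equals $\exp\big(-(\kappa/(2d)+o(1))/h\big)$, uniformly as $h\to0$. Also $\|P\|=1$. Therefore
\[
\|B_j^{1/2}PA_i^{1/2}\|^2\le e^{-(f_{ij}(d)+o(1))/h},
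\]
where
\[
f_{11}=vd,\qquad f_{22}=v,\qquad f_{12}=T_1d+\frac v2+\frac\kappa d,\qquad f_{21}=T_2d+\frac v2+\frac\kappa d .
\]
For $(i,j)=(1,2)$ the reverse bound also holds. To see this, test on the normalized ground states, which are positive and whose integrals are constant multiples of powers of $h$.

By the choice of $\kappa$, the number $f_{12}(1)$ is strictly smaller than the other three values $f_{ij}(1)$, and $f_{12}'(1)=T_1-\kappa<0$. The norm of $B^{1/2}PA^{1/2}$ lies between the largest norm of its four blocks and their sum. Hence $h\Lambda_h(d)\to f_{12}(d)$ for all $d$ near $1$.

Take $d_1=1$ and $d_2$ slightly larger, then $h$ small, then $N$ large. We obtain $\Lambda(hd_1)>\Lambda(hd_2)$.
\end{proof}

\begin{remark}
Theorem \ref{th4} allows $V$ of either sign, so it applies to the periodic SIS model of \cite{PZ}. Suppose that the recovery rate $\gamma>0$ is constant and that the transmission rate is $c(t)b(x)$, with $b>0$ bounded and nonconstant. The basic reproduction number $\mathcal R_0$ is the value for which $V=-b/\mathcal R_0$ gives $\Lambda=-\gamma$. Under (i) or (ii), $\mathcal R_0$ is therefore strictly decreasing in the diffusion rate of the infected individuals.
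\end{remark}

\appendix
\setcounter{secnumdepth}{0}
\section{Appendix}
\noindent
The following known facts were used in Sections 4 and 5.

\begin{description}
\item[(F1)] (Trotter--Kato; see \cite[Chapter IX]{Kato}.) Suppose that $\varepsilon_j\to0^+$ and that bounded real functions $V_j$ converge uniformly to $V$ on $\T$. Then $e^{t(\varepsilon_j\Delta-V_j)}\to e^{-tV}$ strongly for every $t\ge0$.

\item[(F2)] (Monotone convergence of forms \cite{Si1}.) Let $I\subset\T$ be a finite union of open intervals with disjoint closures, and let $d>0$. Suppose that bounded functions $V_N\ge0$ equal $W$ on $I$ and increase to $+\infty$ a.e.\ off $I$. Then
\[
e^{t(d\Delta-V_N)}\longrightarrow e^{t(d\Delta_I-W)}\oplus0
\]
strongly, uniformly for $t$ in compact subsets of $(0,\infty)$. Here $\Delta_I$ is the Dirichlet Laplacian on $I$.

\item[(F3)] (Mehler and Feynman--Kac formulas \cite{Si2}.) With $\theta=2a\sqrt d$, the kernel of $G_d(a)$ is
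\[
(2\pi\sqrt d\,\sinh\theta)^{-1/2}\exp\Big(-\frac{(y^2+y'^2)\cosh\theta-2yy'}{2\sqrt d\,\sinh\theta}\Big).
\]
This is $(2\pi\sqrt d/\sinh\theta)^{1/2}$ times the density of a centred Gaussian pair with variances $\sqrt d\,\coth\theta$ and correlation $1/\cosh\theta$. The kernels of $G_d^R(a)$ increase to it as $R\to\infty$.
\end{description}

\end{document}
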